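\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pol}{\mathcal{P}}

\title{The Approximate Core of Matching Games\\ with Non-Negative Additive Externalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a matching game with additive externalities, every agent has a value for every match, and the core can be empty. We ask how close to the core one can always get. For one-to-one games with $n$ agents and values in $[0,1]$, we prove that there is always a matching at which no coalition of pessimistic agents can gain more than $O(\sqrt{n\log n})$ for each of its members, although utilities can be as large as $n/2$. The theorem extends to many-to-many games with quotas, where the bound is $O(\sqrt{R\log n})$ and $R$ is the largest size of a matching. It is tight up to the logarithm: some one-to-one games require slack $\Omega(\sqrt n)$. The required slack becomes linear if deviators are neutral or optimistic, or if externalities can be negative. Finally, in the one-to-one setting of the theorem, finding a matching with slack $n^{1-\delta}$ is PPAD-hard for every fixed $\delta\in(0,1/2)$.
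\end{abstract}

\section{Introduction}

The theory of two-sided markets rests on the theorem of Gale and Shapley~\cite{GS}, by which every marriage market has a matching that no group of agents can improve upon. The theorem assumes that agents care only about their own partners. Often they care about much more. A firm benefits when its suppliers hire well, and a researcher benefits from collaborations in which she takes no part.

Br\^anzei, Michalak, Rahwan, Larson and Jennings~\cite{BMRLJ} introduced a compact model of such markets. Each match has a value for each agent, and the values add up. A deviating coalition has to predict the response of the other agents, and it may be neutral, optimistic or pessimistic about that response. In one-to-one games with non-negative values, Br\^anzei \emph{et al.}\ show that a matching stable against neutral or pessimistic \emph{pairs} always exists. For larger coalitions they find that stable matchings can fail to exist, and that deciding existence is NP-hard. They leave the development of a theory of stability as the main direction for further work.

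Large coalitions matter here because many small externalities can add up to a large gain. For the same reason, one would like to know how much an empty core means. Is there always a matching at which groups have little to gain, or can every matching be badly unstable?

Our contribution is to answer this question up to a logarithmic factor. Call a matching \emph{$k$-stable} if no coalition can form a matching among its members from which each of them expects to gain more than $k$. In a one-to-one game with $n$ agents and values in $[-1,1]$, every matching is $n$-stable. We show the following.

\begin{itemize}
\item With values in $[0,1]$ and pessimistic deviators, every one-to-one game has an $O(\sqrt{n\log n})$-stable matching. With arbitrary quotas the bound is $O(\sqrt{R\log n})$, where $R$ is the largest size of a matching (Theorem~\ref{thm:main}). Nothing is assumed about symmetry, sparsity, the number of types, or the size of coalitions.
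\item The exponent $1/2$ is optimal, already for one-to-one games (Theorem~\ref{thm:lower}).
\item Both hypotheses are needed. With negative externalities, or with neutral or optimistic deviators, one-to-one games can require slack $\Omega(n)$ (Examples~\ref{eg:signed} and~\ref{eg:neutral}). For values in $[0,1]$, neutral deviators can still be held to twice their utility plus the slack above (Corollary~\ref{cor:neutral}).
\item In one-to-one games with values in $[0,1]$ and pessimistic deviators, finding an $n^{1-\delta}$-stable matching is PPAD-hard for every fixed $\delta\in(0,1/2)$ (Theorem~\ref{thm:ppad}).
\end{itemize}

The usual route to such an existence theorem is to find a stable lottery and round it so that no agent loses much. Here that can force a loss of order $n^{2/3}$ (Example~\ref{eg:hadamard}). We therefore allow individual agents to lose more than the slack, and control instead the average rounding error among the beneficiaries of each match. A fixed point argument builds a safety margin for these errors into the prices that certify stability, before the rounding takes place.

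\section{The Model}

Let $N=M\cup W$ be a set of $n$ agents, where $M$ and $W$ are disjoint and nonempty. We call their members men and women. A \emph{match} is an element of $E=M\times W$. Each agent $z$ has an integer quota $q_z\ge1$, and a \emph{matching} is a set $\A\subseteq E$ in which each $z$ appears at most $q_z$ times. We write $R$ for the largest size of a matching. The game is \emph{one-to-one} if all quotas are $1$, and then $R\le n/2$. If the quotas on one side are $1$, then $R\le n$.

\begin{definition}[Additive Externalities~\cite{BMRLJ}]
A \emph{matching game with additive externalities} specifies a value $\Pi(e|z)$ for every match $e$ and every agent $z$. The utility of $z$ in a matching $\A$ is $u(z,\A)=\sum_{e\in\A}\Pi(e|z)$.
\end{definition}

The values of each agent can be rescaled separately. Thus the assumption $|\Pi|\le1$ only says that gains are measured in units of the agent's largest stake in a single match.

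A nonempty coalition $B\subseteq N$ \emph{deviates} from $\A$ by dropping its matches and forming a matching $\A'$ \emph{inside} $B$, that is, with all endpoints in $B$. A member $z$ then expects utility $u(z,\A')+u(z,\A'')$, where $\A''$ is a matching inside $N\setminus B$ that depends on the attitude:
\begin{itemize}
\item for a \emph{neutral} agent, $\A''$ consists of the matches of $\A$ that avoid $B$;
\item for an \emph{optimistic} agent, $\A''$ is the best such matching for $z$;
\item for a \emph{pessimistic} agent, $\A''$ is the worst such matching for $z$.
\end{itemize}

\begin{definition}[$k$-Stable]
Fix an attitude. A matching $\A$ is \emph{$k$-stable} if there is no deviation in which every member $z$ of the coalition expects more than $u(z,\A)+k$.
\end{definition}

Under pessimism, the $k$-stable matchings form the additive approximation of Aumann's $\alpha$-core~\cite{Aumann}. When externalities are non-negative, the worst reaction is the empty one, so a pessimistic member expects exactly $u(z,\A')$.

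As is standard for the core, a member of $B$ may keep its partner if the partner is also in $B$. Br\^anzei \emph{et al.}\ further require each member to form or sever some match. That requirement only removes deviations, so our existence results hold with it as well. Our negative results are for the standard convention.

\section{Many-to-Many Matchings}\label{sec:many}

In this section the quotas are arbitrary and all values lie in $[0,1]$. The results thus cover one-to-one and many-to-one games too.

\subsection{Pessimistic Stability}

We first show that a stable lottery need not have any good rounding.

\begin{example}\label{eg:hadamard}
Let $L\ge2$ be a power of two, $h=L^2$, and let $H$ be an $h\times h$ Hadamard matrix. Arrange $n=2hL$ agents with unit quotas in $h$ disjoint cycles, each alternating between $L$ men and $L$ women. The matches along a cycle are alternately \emph{odd} and \emph{even}. Give each of the $2h$ types $(i,\pm)$ to $L$ agents. Type $(i,\pm)$ has value $1$ for the odd matches of cycle $g$ if $\pm H_{ig}=1$, and for its even matches otherwise. All other values are $0$.

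A fair coin toss between all odd and all even matches gives everyone $hL/2=n/4$ in expectation. No coalition $B$ can improve on this: it forms at most $|B|/2$ matches, each valued by at most $n/2$ agents, so its members get at most $n/4$ on average.

Now take any matching. Let $c$ be its number of cycle matches, and $d_g$ the number of odd minus the number of even matches in cycle $g$. Type $(i,\pm)$ gets $(c\pm(Hd)_i)/2$. If at least $h/2$ cycles are not perfectly matched, then $c\le hL-h/2$. Otherwise $\|Hd\|_\infty\ge\|d\|_2\ge h/\sqrt2$. In both cases some agent loses at least $h/4=\Omega(n^{2/3})$ compared to the lottery.
\end{example}

Nevertheless, a much smaller slack always suffices. Throughout this section let
\[
\lambda=10\sqrt{\ln(4n^2)},\qquad K=64\lambda\sqrt R .
\]
We have not tried to optimize the constants.

\begin{theorem}\label{thm:main}
Every matching game with additive externalities, arbitrary quotas, and values in $[0,1]$ has a matching that is $2K$-stable under pessimism, where $2K=O(\sqrt{R\log n})$.
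\end{theorem}

We need some notation. Let $\Pol$ be the set of $x\in[0,1]^E$ with $\sum_{e\ni z}x_e\le q_z$ for all $z$. Since the graph is bipartite, $\Pol$ is the convex hull of the matchings, so $\sum_e x_e\le R$ on $\Pol$. Write $u(z,x)=\sum_e x_e\Pi(e|z)$, and let $\pi_e=(\Pi(e|z))_{z\in N}$ be the vector of values of match $e$.

Given $x\in\Pol$ and a probability vector $\beta$ on $N$, define
\[
T_z=u(z,x)+K,\qquad
\langle a,b\rangle=\sum_{z\in N}\frac{\beta_z}{T_z}\,a_zb_z,\qquad
\|a\|=\sqrt{\langle a,a\rangle},
\]
and give each match the weight
\[
\omega(e)=\sum_{z\in N}\beta_z\Pi(e|z)+3\lambda\|\pi_e\| .
\]
The first term is the weighted social value of $e$, and the second is the safety margin. We write $\omega(\A)=\sum_{e\in\A}\omega(e)$.

Every match receives a margin, but only the margins of the matches used by $x$ will have to be paid for, and their total is small. Indeed, since $\Pi^2\le\Pi$,
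\[
\sum_e x_e\|\pi_e\|^2\le\sum_z\frac{\beta_z\,u(z,x)}{T_z}\le1,
\]
and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:margin}
\sum_e x_e\|\pi_e\|\le\sqrt R .
\end{equation}

\begin{lemma}[Prices]\label{lem:prices}
There are $x\in\Pol$ and a strictly positive probability vector $\beta$ such that, for every coalition $B$ and every matching $\A'$ inside $B$,
\[
\omega(\A')\le\sum_{z\in B}\beta_zT_z .
\]
\end{lemma}

\begin{proof}
Let $\nu=\max_{y\in\Pol}\sum_e y_e\omega(e)$. The quantities $T$, $\omega$ and $\nu$ are continuous in $(x,\beta)$. As $\|\pi_e\|\le1$, we have $\nu\le C:=(1+3\lambda)R$.

Consider the compact convex set of triples $(x,\beta,p)$ in which $x\in\Pol$, $\beta$ is a probability vector, and $p\in[1/n,C+1]^N$. Write $p(B)=\sum_{z\in B}p_z$. Map each triple to the set of all triples $(x',\beta',p')$ such that:
\begin{itemize}
\item $x'$ attains the maximum $\nu$;
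\item $\beta'$ is the probability vector proportional to $(p_z/T_z)_{z\in N}$;
\item $p'(N)\le\nu+1$, and $p'(B)\ge\omega(\A')$ for every $B$ and every matching $\A'$ inside $B$.
\end{itemize}
The images are convex and the graph is closed. To see that a suitable $p'$ exists, apply linear programming duality. There are $a_z\ge0$ and $b_e\ge0$ with $a_m+a_w+b_e\ge\omega(e)$ for each $e=(m,w)$, and with $\sum_zq_za_z+\sum_eb_e=\nu$. Then
\[
p'_z=q_za_z+\tfrac12\sum_{e\ni z}b_e+\tfrac1n
\]
meets all the requirements.

By Kakutani's theorem there is a fixed point $(x,\beta,p)$. At that point $\beta_zT_z=\theta p_z$ for all $z$ and some $\theta>0$, so $\beta$ is strictly positive. Using $K\ge3\lambda\sqrt R+1$ and~\eqref{eq:margin},
\[
\theta\,p(N)=\sum_z\beta_zu(z,x)+K\ \ge\ \sum_ex_e\omega(e)+1=\nu+1\ \ge\ p(N).
\]
Hence $\theta\ge1$, and $\omega(\A')\le p(B)\le\sum_{z\in B}\beta_zT_z$.
\end{proof}

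To round $x$ we use Banaszczyk's theorem~\cite{Ban}: if a convex body in a Euclidean space has standard Gaussian measure at least $1/2$, then any finite list of vectors of length at most $1/5$ has a signed sum in that body. We need the following consequence.

\begin{lemma}[Signs]\label{lem:signs}
In a Euclidean space, let $b_s$ be finitely many vectors of length at most $\sqrt2$, and let at most $n^2$ test vectors be given. There are signs $\varepsilon_s\in\{-1,1\}$ such that $|t\cdot\sum_s\varepsilon_sb_s|\le\lambda|t|$ for every test vector $t$.
\end{lemma}

\begin{proof}
Let $\tau=\sqrt{2\ln(4n^2)}$. The set of $y$ with $|t\cdot y|\le\tau|t|$ for all tests has Gaussian measure greater than $1-2n^2e^{-\tau^2/2}=1/2$. Apply the theorem to its intersection with a large ball and to the vectors $b_s/(5\sqrt2)$. The claim follows because $5\sqrt2\,\tau=\lambda$.
\end{proof}

The next lemma splits the rounding error into a small loss and a noise vector $Z$. The coordinates of $Z$ may be much larger than $K$, but $Z$ is nearly orthogonal to every $\pi_e$.

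\begin{lemma}[Rounding]\label{lem:round}
For every $x\in\Pol$ and every strictly positive probability vector $\beta$, there are a matching $\A$ and a vector $Z\in\mathbb R^N$ such that
\begin{itemize}
\item[(a)] $u(z,\A)\ge u(z,x)+Z_z-K/2$ for every agent $z$;
\item[(b)] $|Z_z|\le\frac12\sqrt{KT_z}$ for every agent $z$;
\item[(c)] $|\langle\pi_e,Z\rangle|\le3\lambda\|\pi_e\|$ for every $e\in E$.
\end{itemize}
\end{lemma}

\begin{proof}
The numbers $T_z$ and the inner product are those of the given $(x,\beta)$, and stay fixed. Choose $J\ge1$ with $2^J\ge|E|$, and round each coordinate of $x$ down to a multiple of $2^{-J}$. This gives $x^J\in\Pol$ and costs each agent at most $1$.

For $j=J,\dots,1$ we turn $x^j\in\Pol$, whose coordinates are multiples of $2^{-j}$, into $x^{j-1}\in\Pol$, whose coordinates are multiples of $2^{-(j-1)}$. The step also produces a vector $Y^j\in\mathbb R^N$ such that, for all $z$ and $e$,
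\begin{align}
0\le u(z,x^j)+Y^j_z-u(z,x^{j-1})&\le10\cdot2^{-j/2}\lambda\sqrt R,\label{eq:a}\\
|Y^j_z|&\le\tfrac1{16}\,2^{-j/4}\sqrt{2KT_z},\label{eq:b}\\
|\langle\pi_e,Y^j\rangle|&\le2^{-j/2}\lambda\|\pi_e\|.\label{eq:c}
\end{align}
We have $\sum_{j\ge1}2^{-j/2}<2.5$ and $\sqrt2\sum_{j\ge1}2^{-j/4}<8$. Since also $1+25\lambda\sqrt R\le K/2$, the matching $\A=x^0$ and the vector $Z=\sum_jY^j$ then satisfy (a)--(c).

Consider step $j$. By~\eqref{eq:a} and~\eqref{eq:b} for the earlier steps, and because $K\le T_z$,
\[
u(z,x^j)\le u(z,x)+\tfrac12\sqrt{KT_z}\le2T_z .
\]
Let $F$ be the set of matches $e$ for which $2^jx^j_e$ is odd. On $F$ we have $x^j_e\ge2^{-j}$, so
\begin{equation}\label{eq:F}
|F|\le2^jR,\qquad\sum_{e\in F}\Pi(e|z)\le2^{j+1}T_z,\qquad\sum_{e\in F}\|\pi_e\|^2\le2^{j+1}.
\end{equation}

\emph{Cutting $F$ into segments.} Put $\rho=4\lambda/\sqrt R$ and $\sigma=2^{j/2}$. Define the \emph{length} of a match $e$ as $\|\pi_e\|+\rho$. By~\eqref{eq:F} and Cauchy--Schwarz, the total length of $F$ is
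\[
\ell\le2^j\bigl(\sqrt{2R}+\rho R\bigr)\le5\cdot2^j\lambda\sqrt R .
\]
At each agent, pair up the incident matches of $F$, leaving one unpaired if their number is odd. The pairings partition $F$ into open and closed trails. Every closed trail has an even number of matches, because the graph is bipartite.

A closed trail of length at most $\sigma$ becomes one \emph{segment}. In each longer closed trail, declare an arbitrary match to be a \emph{cut}, which leaves an open trail. This creates at most $\ell/\sigma$ cuts. Now scan each open trail, adding matches to a current segment. Whenever the next match would take the length of the segment above $\sigma$, declare that match a cut and start a new segment after it. Such a cut and the (possibly empty) segment before it have total length above $\sigma$, so there are at most $\ell/\sigma$ of these cuts as well. In all there are at most $10\cdot2^{j/2}\lambda\sqrt R$ cuts, and each segment has length at most $\sigma$.

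For a segment $s$, let $\chi_s\in\{-1,0,1\}^E$ alternate between $1$ and $-1$ along $s$ and vanish elsewhere. For signs $\varepsilon_s$ to be chosen below, let
\[
x^{j-1}=x^j+2^{-j}\Bigl(\sum_s\varepsilon_s\chi_s-\mathbf 1_{\rm cuts}\Bigr).
\]
Each coordinate in $F$ moves by $2^{-j}$, so it stays in $[0,1]$ and becomes a multiple of $2^{-(j-1)}$. Two matches paired at an agent $z$ either are consecutive in a segment or include a cut, so their sum does not increase. If $z$ has an unpaired match, then $\sum_{e\ni z}x^j_e$ is an odd multiple of $2^{-j}$ and hence at most $q_z-2^{-j}$. Thus $x^{j-1}\in\Pol$ for every choice of signs.

\emph{Choosing the signs.} Let
\[
v_s=\sum_e\chi_s(e)\pi_e\in\mathbb R^N,\qquad Y^j=2^{-j}\sum_s\varepsilon_sv_s .
\]
The bound on the number of cuts gives~\eqref{eq:a}. A segment has length at most $\sigma$, so $\|v_s\|\le\sigma$ and $s$ has at most $\sigma/\rho$ matches. With~\eqref{eq:F}, the latter gives
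\begin{equation}\label{eq:var}
\sum_sv_s(z)^2\le\frac\sigma\rho\sum_{e\in F}\Pi(e|z)\le\frac{\sigma}{\rho}\,2^{j+1}T_z .
\end{equation}

Work in the orthogonal sum of two spaces: the standard space with one unit vector $\mathbf e_s$ per segment, and $\mathbb R^N$ with the inner product $\langle\cdot,\cdot\rangle$. The vectors $b_s=(\mathbf e_s,v_s/\sigma)$ have length at most $\sqrt2$. Apply Lemma~\ref{lem:signs} with the $|E|+n\le n^2$ tests
\[
(0,\pi_e)\quad(e\in E),\qquad\Bigl(\sum_sv_s(z)\,\mathbf e_s,\ 0\Bigr)\quad(z\in N).
\]
The first kind gives $|\langle\pi_e,Y^j\rangle|\le2^{-j}\sigma\lambda\|\pi_e\|$, which is~\eqref{eq:c}. The second kind and~\eqref{eq:var} give
\[
|Y^j_z|\le2^{-j}\lambda\sqrt{2^{j+1}\sigma T_z/\rho}=2^{-j/4}\sqrt{2T_z\lambda^2/\rho}.
\]
This is~\eqref{eq:b}, since $\lambda^2/\rho=K/256$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $(x,\beta)$ from Lemma~\ref{lem:prices}, and then $(\A,Z)$ from Lemma~\ref{lem:round}. Let $D_z=T_z+Z_z+K/2$. By (a), we have $D_z\le u(z,\A)+2K$. By (b), we have $Z_z^2\le KT_z/4$ and $|Z_z|\le T_z/2$. Hence $D_z>0$ and
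\[
(T_z-Z_z)D_z=T_z^2-Z_z^2+\tfrac K2(T_z-Z_z)\ge T_z^2 ,
\]
that is, $T_z/D_z\le1-Z_z/T_z$.

Suppose that $\A$ is not $2K$-stable. Then there are a coalition $B$ and a matching $\A'$ inside $B$ with $u(z,\A')>D_z$ for all $z\in B$. Since $\beta$ is positive and all utilities are non-negative,
\begin{align*}
\sum_{z\in B}\beta_zT_z
&<\sum_{z\in N}\beta_z\frac{T_z}{D_z}\,u(z,\A')
\le\sum_{z\in N}\beta_z\Bigl(1-\frac{Z_z}{T_z}\Bigr)u(z,\A')\\
&=\sum_{e\in\A'}\Bigl(\sum_{z\in N}\beta_z\Pi(e|z)-\langle\pi_e,Z\rangle\Bigr)\le\omega(\A'),
\end{align*}
where the last step is (c). This contradicts Lemma~\ref{lem:prices}.
\end{proof}

\subsection{Neutral Stability}

Neutral deviators expect to keep the externalities they now receive from outsiders. These are worth at most their current utility, which gives the following.

\begin{corollary}\label{cor:neutral}
For values in $[0,1]$, let $\A$ be the matching of Theorem~\ref{thm:main}. In every deviation by neutral agents, some member $z$ expects at most $2u(z,\A)+2K$.
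\end{corollary}

\begin{proof}
Some member has $u(z,\A')\le u(z,\A)+2K$, and $\A''\subseteq\A$.
\end{proof}

Both results also hold for the \emph{setwise} deviations of~\cite{BMRLJ}, in which members may keep some matches with outsiders. Pessimistic members expect those matches to be severed. For neutral members, the kept matches and $\A''$ together still form a subset of $\A$.

\section{One-to-One Matchings}

In this section all quotas are $1$. Our lower bound constructions extend to all large $n$ by adding agents who value nothing and whose matches are worth nothing to anyone.

\subsection{Pessimistic Stability}

An agent now has at most one match of its own. That match may therefore be costly, or far more important than any single externality.

\begin{corollary}\label{cor:own}
Consider a one-to-one game with $\Pi(e|z)\in[0,1]$ for $z\notin e$ and $|\Pi(e|z)|\le V$ for $z\in e$. It has an $O(V+\sqrt{n\log n})$-stable matching under pessimism.
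\end{corollary}

\begin{proof}
Replace $\Pi(e|z)$ by $0$ whenever $z\in e$, and apply Theorem~\ref{thm:main}. Restoring these values changes any gain by at most $2V$.
\end{proof}

The square root cannot be improved. The idea is to build about $\sqrt n$ local markets, each of which can be settled only by a compromise between the two perfect matchings of a cycle. A compromise wastes one match, and a single large group bears all of these losses.

\begin{theorem}\label{thm:lower}
For all sufficiently large $n$, there is a one-to-one game with $n$ agents and values in $[0,1]$ that has no $(\sqrt n/200)$-stable matching under pessimism.
\end{theorem}

\begin{proof}
Let $L\ge40$ be even and $k=L/40$. We construct a game with $18L^2$ agents and no $k$-stable matching. This suffices because $40\sqrt{18}<200$.

There are $3L$ gadgets. Gadget $g$ has three groups $C_g,X_g,Y_g$, each with $L$ men and $L$ women. Let $C=\bigcup_gC_g$. A match is said to be worth $v$ to a group if it is worth $v$ to each member. The non-zero values are as follows.
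\begin{itemize}
\item The agents of $C_g$ lie on a cycle of $2L$ matches, alternately odd and even. Each of these is worth $1$ to $C$. The odd ones are also worth $1$ to $X_g$, and the even ones $1$ to $Y_g$.
\item The group $X_g$ is divided into blocks of two men and two women. Each block has two perfect matchings. The matches of one are \emph{leisure} matches, worth $1$ to $X_g$. Those of the other are \emph{work} matches, worth $1/(4L)$ to $C$. The same holds for $Y_g$.
\item Every match between $X_g$ and $Y_g$ is a \emph{joint} match, worth $3/4$ to $X_g\cup Y_g$.
\end{itemize}
Suppose that $\A$ is $k$-stable. We build a blocking coalition that contains $C$, one gadget at a time. Fix $g$, and let $a$ and $b$ be the numbers of work matches of $\A$ in $X_g$ and $Y_g$.

\emph{Case 1: $\A$ has fewer than $L$ matches of the cycle.} The gadget gives $C$ at most $L-1+(a+b)/(4L)\le L-\frac12$. The coalition matches the cycle perfectly and recruits nobody from $X_g\cup Y_g$. So $C$ gains at least $1/2$ from this gadget.

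\emph{Case 2: $\A$ has $L$ matches of the cycle.} These are all odd or all even, and by symmetry we assume they are odd. Let $2t$ be the number of joint matches. Then $X_g$ has at most $L-t-a$ leisure matches, and $Y_g$ has at most $L-t-b$. So the utilities of the two groups satisfy
\[
u_X\le2L+t/2-a,\qquad u_Y\le L+t/2-b .
\]
Moreover $u_X\ge L+3t/2\ge u_Y$.

The group $Y_g$ can get $L$ alone, so $u_Y\ge L-k$ and $b\le t/2+k$. The coalition $X_g\cup Y_g$ can give each member $3L/2$, so $u_X\ge3L/2-k$ and $a\le L/2+t/2+k$. Also $a\le L-t$. Averaging the two bounds on $a$ with weights $1/3$ and $2/3$ gives $a+t/2\le5L/6+k$. Therefore
\begin{equation}\label{eq:gadget}
a+b\le\tfrac56L+2k,\qquad u_Y+a+b\le\tfrac{11}6L+k .
\end{equation}

As $L\ge40$, there is an even integer $b^*$ with $a+b+L/20\le b^*\le a+b+L/10$. By~\eqref{eq:gadget}, $b^*\le L$. The coalition recruits $Y_g$, switches the cycle to its even matches, and has $Y_g$ form $b^*$ work matches and $L-b^*$ leisure matches. By~\eqref{eq:gadget}, each member of $Y_g$ gains
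\[
2L-b^*-u_Y\ge\tfrac16L-k-\tfrac1{10}L=\tfrac1{24}L>k .
\]
The group $C$ gains $(b^*-a-b)/(4L)\ge1/80$ from this gadget.

Over all gadgets, each member of $C$ gains at least $3L/80>k$. Every recruited agent also gains more than $k$, so $\A$ is not $k$-stable.
\end{proof}

With negative externalities, no sublinear slack suffices.

\begin{example}\label{eg:signed}
Take groups $X_1,X_2,X_3$, indexed modulo $3$, each with $L$ men and $L$ women. A match between $X_i$ and $X_{i+1}$ is worth $1$ to $X_i$, $1/2$ to $X_{i+1}$, and $-1$ to $X_{i+2}$. Other matches are worth $0$. If a matching has $2Lf_i$ matches between $X_i$ and $X_{i+1}$, then $f_{i-1}+f_i\le1$, and $X_i$ has utility $2LU_i$, where $U_i=f_i+f_{i-1}/2-f_{i+1}$.

The coalition $X_i\cup X_{i+1}$ can secure $(U_i,U_{i+1})=(1,1/2)$ whatever the others do. So $(n/30)$-stability requires, for each $i$, that $U_i\ge0.9$ or $U_{i+1}\ge0.4$. Since $\sum_iU_i=\frac12\sum_if_i\le3/4$, the first alternative must hold for some $i$, say $U_1\ge0.9$. Then $f_1\ge0.8$ and $f_2,f_3\le0.2$. Hence $U_2\le0.7$ and $U_3<0$, and the requirement fails for $i=2$.
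\end{example}

The proof of Theorem~\ref{thm:main} uses a fixed point. The next theorem, proved in the Appendix, shows that a problem of this difficulty remains even when a far larger slack is allowed. The matching it asks for exists for all large $n$, by Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:ppad}
Fix $\delta\in(0,1/2)$. Given a one-to-one game with $n$ agents and rational values in $[0,1]$, it is PPAD-hard to find a matching that is $n^{1-\delta}$-stable under pessimism.
\end{theorem}

\subsection{Neutral and Optimistic Stability}

Agents who fear no reaction can free-ride. A prisoner's dilemma between two groups then forces linear slack, even with non-negative values.

\begin{example}\label{eg:neutral}
Take two groups, each with $L\ge2$ men and $L$ women, and fix two disjoint perfect matchings inside each group. The matches of the first are \emph{selfish}, worth $1/2$ to their own group. Those of the second are \emph{generous}, worth $1$ to the other group. All other values are $0$.

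Let $\A$ be $k$-stable under neutrality. Either group can switch to $L$ selfish matches while keeping what the other gives it. So each group has at least $L-2k$ selfish matches, and thus at most $2k$ generous ones. Everyone has utility at most $L/2+2k$, while the two groups together can give everyone $L$. Hence $k\ge L/6=n/24$. Optimists expect at least as much as neutral agents, so the bound holds for them too.
\end{example}

Table~\ref{tab} collects the bounds for one-to-one games.

\begin{table}[ht]
\centering
\caption{Slack needed to guarantee a $k$-stable one-to-one matching}\label{tab}
\begin{tabular}{||c||c|c|c||}
\hline\hline
\textit{Values}&\textit{Neutral}&\textit{Optimistic}&\textit{Pessimistic}\\\hline
$[0,1]$&$\Theta(n)$&$\Theta(n)$&$\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$\\\hline
$[-1,1]$&$\Theta(n)$&$\Theta(n)$&$\Theta(n)$\\
\hline\hline
\end{tabular}
\end{table}

\section{Related Work}

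The model and the three attitudes are taken from Br\^anzei \emph{et al.}~\cite{BMRLJ}. Sasaki and Toda~\cite{ST} prove existence against pessimistic pairs for general preferences, and Nicol\`o \emph{et al.}~\cite{NSS} prove it for pairs with rationalizable conjectures. Pycia and Yenmez~\cite{PY} obtain existence under a substitutability condition. Fonseca-Mairena and Triossi~\cite{FT} relate cores under externalities to strategy-proofness. We know of no earlier sublinear bound on the gains of arbitrary coalitions in the additive model.

Wooders and Zame~\cite{WZ} and Kovalenkov and Wooders~\cite{KW} show that large games have nonempty approximate cores, under conditions such as few approximate types and effective small groups. Our games need satisfy neither. Fain \emph{et al.}~\cite{FMS} treat the edges of a matching as public goods, and obtain a core approximation with factor $1+\delta$ and additive error $8+6/\delta$. In their core, a coalition $B$ may choose any matching, with its utilities scaled by $|B|/n$, so the entitlements of the agents are given in advance. Here a coalition can match only its own members, and the entitlements have to be found. Adding the constant $K$ to all utilities is similar to their smoothing of Nash welfare.

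Lemma~\ref{lem:prices} adapts the Lindahl pricing argument of Foley~\cite{Foley} and the dual prices of Shapley and Shubik~\cite{SS}. Nguyen and Vohra~\cite{NV} round a fractional solution from Scarf's lemma to obtain near-feasible stable matchings with couples. In our one-to-one setting, Scarf's theorem~\cite{Scarf} followed by the rounding of Chekuri \emph{et al.}~\cite{CVZ} gives slack $n^{2/3}$ up to logarithms, in line with Example~\ref{eg:hadamard}. Lemma~\ref{lem:round} combines three known devices: rounding one binary digit at a time~\cite{LSV}, breaking long alternating paths~\cite{AFK,CVZ}, and appending unit vectors before balancing~\cite{HSSZ}. What we add is the equilibrium-dependent norm, which determines both the margins and the places where paths are broken.

The reduction for Theorem~\ref{thm:ppad} uses the link between Leontief economies and bimatrix games found by Codenotti \emph{et al.}~\cite{CSVY}, and the replication argument of Debreu and Scarf~\cite{DS}. Song \emph{et al.}~\cite{SKSC} prove PPAD-hardness for the core of a different model, data exchange with concave payoffs and convex costs.

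\section{Discussion}

With non-negative additive values, the threat of withdrawing externalities is enough to make a large matching market nearly stable against all coalitions. In one-to-one games, the worst-case remaining incentive is worth $n^{1/2+o(1)}$ single matches. Without that threat, or with negative externalities, it can be worth $\Omega(n)$ matches.

Several questions remain. The first is to close the gap of $\sqrt{\log n}$ between Theorems~\ref{thm:main} and~\ref{thm:lower}. The second is to find the best factor in Corollary~\ref{cor:neutral}. A third concerns agents who pay a private cost for each of many matches, as in network formation. Corollary~\ref{cor:own} absorbs the cost of one match into the slack, but that argument weakens as the quotas grow.

\section{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:ppad}]
We reduce from the following problem. Given a rational matrix $Q\in[1,2]^{d\times d}$ with $d\ge2$, and $\varepsilon\in(0,1]$ with $1/\varepsilon$ in unary, find a probability vector $y$ with
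\[
\max_i(Qy)_i-y^{\top}Qy\le\varepsilon .
\]
It is PPAD-hard by the theorem of Chen, Deng and Teng~\cite{CDT} that finding a Nash equilibrium of a bimatrix game to inverse polynomial accuracy is PPAD-hard, together with the usual symmetrization.\footnote{For payoff matrices $P_1,P_2$ with entries in $[1,2]$, take the symmetric game $\bigl(\begin{smallmatrix}0&P_1\\P_2^{\top}&0\end{smallmatrix}\bigr)$. If a symmetric $\varepsilon$-equilibrium with $\varepsilon\le1/4$ puts masses $a,b$ on the two blocks, then $4ab\ge1/2-\varepsilon$, so $ab\ge1/16$. Its normalized blocks therefore form a $16\varepsilon$-equilibrium of $(P_1,P_2)$. An affine map takes the entries to $[1,2]$.}

\emph{Construction.} We use values in $[0,2]$ and slack $k=2n^{1-\delta}$. Halving all values gives the stated form. Let
\[
\gamma=\varepsilon/21,\quad\eta=\gamma/(4d),\quad r=\lceil4/\gamma\rceil,\quad h=\lceil2/\eta\rceil,\quad\Delta=5dk/\eta,
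\]
and let $S=4rL$ for an integer $L$ chosen below.

For each type $j\in\{1,\dots,d\}$ there are $r$ groups of \emph{traders}, each consisting of $L$ women. Each trader group $G$ has $h$ \emph{rings} of its own. A ring consists of groups $I_1,\dots,I_d$, indexed modulo $d$, each with $S$ men and $S$ women. If $G$ has type $j$, the non-zero values associated with each of its rings are as follows.
\begin{itemize}
\item A match inside $I_i$ is worth $1/Q_{ij}$ to $I_i$.
\item A match between a man of $I_i$ and any trader of type $i$ is worth $(1+\eta)/Q_{ij}$ to $I_{i+1}$. For $i=1$ it is also worth $1/Q_{1j}$ to $G$.
\end{itemize}
We have $n=L\cdot\mathrm{poly}(d,1/\varepsilon)$, so $k/L\le L^{-\delta}\,\mathrm{poly}(d,1/\varepsilon)$. Hence a polynomially large $L$ ensures that
\begin{equation}\label{eq:L}
2d^2hk\le\gamma L/4,\qquad d(2\Delta+1)\le\gamma L/2,
\end{equation}
and, by Theorem~\ref{thm:main}, that a $k$-stable matching exists.

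Let $\A$ be any $k$-stable matching. Let $LU_j$ be the average utility of the $r$ trader groups of type $j$. We show that $U$, once normalized, is a solution.

\emph{Step 1: $(QU)_i\le1+\gamma$ for all $i$.} Take a ring of a group of type $j$, and let $Q_{ij}g_i$ be the number of matches between its $I_i$ and traders of type $i$. The ring gives its trader group utility $g_1$. The utility of $I_i$ is at most
\begin{equation}\label{eq:ring}
S/Q_{ij}-g_i+(1+\eta)g_{i-1},
\end{equation}
with equality if its other men are matched inside $I_i$. Since $I_i$ can get $S/Q_{ij}$ alone, $g_i\le(1+\eta)g_{i-1}+k$. Going around the ring and using $(1+\eta)^d\le1+\gamma/2$, we get
\begin{equation}\label{eq:around}
g_i\le(1+\gamma/2)(g_{i'}+dk)\qquad\text{for all }i,i'.
\end{equation}
Now $rL(QU)_i$ is the sum of $Q_{ij}g_1$ over all $drh$ rings, where $j$ is the type of the ring. The sum of $Q_{ij}g_i$ over all rings is at most $rL$, the number of traders of type $i$. By~\eqref{eq:around} and~\eqref{eq:L},
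\[
rL(QU)_i\le(1+\gamma/2)(rL+2d^2rhk)\le(1+\gamma)rL .
\]

\emph{Step 2: improving one group.} Let $G$ be a trader group of type $j$ with utility $v$. Then $v\le rL$. One of its rings has $g_1\le v/h$. By~\eqref{eq:ring} and~\eqref{eq:around}, each $I_i$ in that ring has utility at most
\[
S/Q_{ij}+2(v/h+dk)\le S/Q_{ij}+\eta v+2dk .
\]
Suppose instead that, for each $i$, we match $\lceil Q_{ij}(v+\Delta)\rceil\le S$ men of $I_i$ with traders of type $i$, and the other men inside $I_i$. Then every $g_i$ lies in $[v+\Delta,v+\Delta+1]$. So $G$ gets at least $v+\Delta>v+k$ from this ring alone. Each $I_i$ gets at least $S/Q_{ij}+\eta(v+\Delta)-1$, a gain of at least $3dk-1>k$.

\emph{Step 3: there is no $\theta\in[0,1]^d$ with}
\begin{equation}\label{eq:theta}
\sum_jQ_{ij}\theta_jU_j+\gamma\le\theta_i\qquad\text{for all }i.
\end{equation}
Suppose there is. For each $j$, select the $r_j=\lceil r\theta_j\rceil\ge1$ groups of type $j$ with the lowest utilities. These utilities sum to at most $r_jLU_j$. Carrying out Step~2 for all selected groups takes at most
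\begin{align*}
\sum_jQ_{ij}r_jLU_j+dr(2\Delta+1)
&\le rL\Bigl(\sum_jQ_{ij}\theta_jU_j+\frac{(QU)_i}r+\frac\gamma2\Bigr)\\
&\le rL\theta_i\le r_iL
\end{align*}
traders of type $i$, where we used~\eqref{eq:L} and $(QU)_i/r\le2/r\le\gamma/2$. The selected groups contain that many. Together with one ring each, they form a coalition in which everyone gains more than $k$, a contradiction.

\emph{Step 4: the equilibrium.} Let $s=\sum_jU_j$. Since~\eqref{eq:theta} fails for $\theta=(1,\dots,1)$, some $(QU)_i$ exceeds $1-\gamma$, so $s\ge1/3$. Next take $\theta_i=\min\{1,(QU)_i\}$ and $D=\sum_jU_j(1-\theta_j)$. By $Q_{ij}\ge1$ and Step~1,
\[
\sum_jQ_{ij}\theta_jU_j\le(QU)_i-D\le\theta_i+\gamma-D\qquad\text{for all }i.
\]
Step~3 now gives $D<2\gamma$. Hence $U^{\top}QU\ge\sum_jU_j\theta_j=s-D\ge s-2\gamma$, and $y=U/s$ satisfies
\[
\max_i(Qy)_i-y^{\top}Qy\le\frac{1+\gamma}s-\frac{s-2\gamma}{s^2}=\frac\gamma s+\frac{2\gamma}{s^2}\le21\gamma=\varepsilon .\qedhere
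\]
\end{proof}

\end{document}
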